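# A Sharp Threshold for Spectral Alignment via Action Repetition in Reversible MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward–backward (FB) representations need the successor representation to have few slow modes, and repeating each action $k$ times has been proposed as a way to remove such modes. However, the known contraction bound has a constant that depends on the number of states and on $k$ itself. We determine how far this bound can be improved for finite MDPs whose $A$ actions are reversible with respect to a common distribution and have, in total, at most $d$ eigenvalues of modulus above $\lambda$. We construct MDPs in which linearly many closed-loop eigenvalues reach an explicit level $\Gamma(A,k,\lambda)$. Conversely, under every policy at most $O_\lambda(dk^4\log(dk))$ eigenvalues exceed this level. Both statements hold up to factors polynomial in $k$. For fixed $\lambda$ and $A\to\infty$, they give a sharp threshold at

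$$k^\star=\frac{\log A}{2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}}.$$

For symmetric actions with one slow mode each, the FB dimension needed for a small state-averaged value error drops at $k^\star$ from linear in the number of states to one. We also show that no constant independent of $k$ works at index $d+1$, and that action chunking can fail to contract where repetition succeeds.

## 1 Introduction

FB representations approximate the successor representations (SRs) of many policies by one low-rank factorization (Touati and Ollivier, 2021). Azad et al. (2026) argue that action repetition makes this easier by suppressing the fast modes of the dynamics. Their key estimate is

$$|\lambda_{d+1}(\widetilde P^\pi)|\le C_{\rm rep}\,|\lambda_{d+1}(\mathbf P_{\mathcal A})|^k, \tag{1}$$

where $\widetilde P^\pi$ is the closed-loop matrix under $k$-fold repetition and $\mathbf P_{\mathcal A}$ collects the per-action matrices. They suggest that an orthogonality assumption on the actions might reduce $C_{\rm rep}$ to $\sqrt A$, where $A$ is the number of actions.

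However, their constant grows with the number of states and contains the eigenvector condition number of $\widetilde P^\pi$, which changes with $k$ and $\pi$. Thus (1) does not say how many repeats are needed. The difficulty is feedback: even if every action mixes rapidly, a policy can choose at each state an action that keeps it trapped for a while.

We determine the worst-case effect of feedback when the actions are reversible with respect to a common distribution. Theorem 4.1 builds traps that survive until $k\approx k^\star$ and then decay at an explicit rate. Theorem 4.2 shows that no MDP in the class does worse, apart from a polynomial factor in $k$ and a number of eigenvalues that does not depend on the state space. As $\lambda\to1$, the threshold $k^\star$ is asymptotically half the repeat factor at which $\sqrt A\lambda^k$ falls below one. A nine-state example shows that the index $d+1$ in (1) cannot be kept with any fixed constant, even for symmetric actions.

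Finally, for symmetric actions with one slow mode each, we transfer the threshold to the dimension of FB representations. In the same class, we show that worst-case contraction under action chunking is governed by $A\lambda^2$.

## 2 Related Works

The SR is due to Dayan (1993). Zheng et al. (2026) show that exact FB representations need full dimension. Dubail et al. (2025) obtain approximate low rank by shifting the SR of a fixed policy, under assumptions on that policy's chain. Like Azad et al. (2026), we instead start from the spectra of the individual actions. Action chunking (Li et al., 2025) has been tested with FB by Azad et al. (2026) and Korniak et al. (2026).

For a single Markov operator, an $L^2$ spectral gap gives an $L^p$ spectral gap (Conde-Alonso et al., 2017). The denominator of $k^\star$ is the sharp lower bound of Gouëzel, Mathéus and Maucourant (2015) on the entropy of a symmetric random walk with spectral radius $\lambda$. It also gives the cutoff time of Ramanujan graphs (Lubetzky and Peres, 2016). Our traps use the biased radial walk that is extremal in those works. The quantity $\rho_\theta$ below is the classical $\ell^p$ norm of the walk on a regular tree (Figà-Talamanca and Picardello, 1983). These results concern one chain without feedback. Controlled walks are studied by Azar et al. (1996) and Georgakopoulos et al. (2022), where the controller biases individual steps of one walk.

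Our upper bound borrows several standard ideas. Passing from $g$ to $\operatorname{sgn}(g)|g|^{p/2}$ is the device behind the Stroock–Varopoulos inequality. Lemma A.2 is a weighted analogue of the Duffin–Schaeffer (1938) bound for functions of exponential type. The Borsuk–Ulam theorem is used as in the theory of widths (Pinkus, 1985), and eigenvalues are bounded through determinants as in König (1986).

## 3 Background

Consider a finite MDP with states $\mathcal S$ and $A\ge2$ actions. Let $P_a$ be the transition matrix of action $a$, and let $\mathbf P_{\mathcal A}=\operatorname{diag}(P_1,\dots,P_A)$. Eigenvalues are listed with algebraic multiplicity by nonincreasing modulus.

The $k$-repeat MDP has transition matrices $P_a^k$, and we write $\gamma$ for its discount per decision. A stationary policy $\pi$ induces the matrices

$$\widetilde P^\pi((s,a),(s',a'))=P_a^k(s,s')\,\pi(a'|s'),\qquad K(s,s')=\sum_a\pi(a|s)P_a^k(s,s').$$

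These are products of the same two matrices in opposite orders, so they have the same nonzero eigenvalues. An eigenvalue $q$ gives the eigenvalue $1/(1-\gamma q)$ of the SR $(I-\gamma\widetilde P^\pi)^{-1}$.

### 3.1 Forward–Backward Representation

An FB representation of dimension $D$ consists of maps $F(s,a,z)\in\mathbb R^D$ and $B(s,a)\in\mathbb R^D$. A reward $r:\mathcal S\to\mathbb R$, collected once per decision, is encoded as $z_r=\sum_{s,a}B(s,a)r(s)$. Let $V_r^\star$ be its optimal value in the $k$-repeat MDP. We use the normalized, state-averaged error

$$\operatorname{Err}(F,B)=\sup_{\|r\|_\infty\le1}\ \frac{1-\gamma}{|\mathcal S|}\sum_s\Big|\max_aF(s,a,z_r)^\top z_r-V_r^\star(s)\Big|.$$

A lower bound on $\operatorname{Err}$ is also a lower bound on the normalized sup-norm optimality gap in that MDP.

## 4 The Limits of Eigenvalue Contraction

We first define the class of MDPs and the rate, and then state matching bounds. All proofs are in Appendix A.

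Throughout, $\lambda,\varepsilon\in(0,1)$. Positive constants $c_\lambda,C_\lambda$ depend only on $\lambda$ and may change between occurrences. "For large $A$" means $A\ge A_0(\lambda,\varepsilon)$, and $c>0$ depends only on $\lambda$ and $\varepsilon$.

### 4.1 The Worst-Case Rate

**Definition 4.1 (Reversible and Expanding MDPs).** An MDP is *$(d,\lambda)$-reversible* if all $P_a$ are reversible with respect to one positive distribution $\mu$ and $|\lambda_{d+1}(\mathbf P_{\mathcal A})|\le\lambda$. It is *$\lambda$-expanding* if, in addition, all $P_a$ are symmetric and $d=A$.

In a $\lambda$-expanding MDP, each action has an orthonormal eigenbasis, and its only slow mode is the constant function.

**Definition 4.2 (Contraction Rate).** Let $u=\operatorname{arccosh}(1/\lambda)$ and define

$$\rho_\theta=\lambda\cosh(\theta u),\qquad \Gamma=\min_{0\le\theta\le1}A^{(1-\theta)/2}\rho_\theta^{\,k},\qquad k^\star=\frac{\log A}{2u\tanh u}.$$

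Let $\mathcal I(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$ be the Legendre transform of $\log\cosh$. Carrying out the minimization gives

$$\Gamma=\begin{cases}1,&k\le k^\star,\\[2pt] \sqrt A\,\lambda^k\exp\!\big(-k\,\mathcal I\big(\tfrac{\log A}{2uk}\big)\big),&k\ge k^\star.\end{cases} \tag{2}$$

### 4.2 Feedback Preserves Slow Modes up to a Threshold

**Theorem 4.1 (Lower Bound).** For all $A,k,\lambda$ there are an integer $\tau$ and a number $q\in(0,1]$ with the following property. For every $n\ge2$, some $\lambda$-expanding MDP with $\tau n$ states has a deterministic policy for which $q$ is an eigenvalue of $\widetilde P^\pi$ of multiplicity at least $n-1$. Moreover:

1. $q\ge c_\lambda k^{-2}\,\Gamma$.
2. If $k\le(1-\varepsilon)k^\star$, then $q\ge1-A^{-c}$ for large $A$.

The next theorem matches this rate in the larger class, with any number of slow modes. It assumes nothing about the shape of these modes or about the eigenvectors of the closed loop.

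**Theorem 4.2 (Matching Upper Bound).** In every $(d,\lambda)$-reversible MDP, for every $k$ and every stationary policy,

$$|\lambda_m(\widetilde P^\pi)|\le400\sqrt k\;\Gamma\qquad\text{for all }m\ge C_\lambda\,d\,k^4\log(dk).$$

Since $n$ is arbitrary in Theorem 4.1, no index independent of $|\mathcal S|$ admits a bound that is better by more than a factor $C_\lambda k^{5/2}$.

**Corollary 4.3 (Sharp Threshold).** The following hold for large $A$.

1. If $k\le(1-\varepsilon)k^\star$, there are $\lambda$-expanding MDPs and policies with $\Omega_{A,k,\lambda}(|\mathcal S|)$ closed-loop eigenvalues at least $1-A^{-c}$.
2. If $k\ge(1+\varepsilon)k^\star$, every policy in every $(d,\lambda)$-reversible MDP has at most $C_\lambda dk^4\log(dk)$ closed-loop eigenvalues of modulus above $A^{-c}$.

For $\lambda=0.99$, the threshold is $k^\star\approx25\log A$, whereas $\sqrt A\lambda^k$ stays above one until $k\approx50\log A$.

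### 4.3 The Index Must Increase

Theorem 4.2 allows more than $d$ exceptional eigenvalues. Some such allowance is necessary.

**Proposition 4.4 (No Constant at Index $d+1$).** There are an MDP with nine states and two symmetric actions, and a deterministic policy, both independent of $k$, such that

$$\frac{|\lambda_7(\widetilde P^\pi)|}{|\lambda_7(\mathbf P_{\mathcal A})|^k}=\big(\sqrt{3/26}+o(1)\big)\,2^k\qquad(k\to\infty).$$

Orthonormal eigenbases for the actions therefore give neither $C_{\rm rep}=\sqrt A$ nor any other constant independent of $k$. The example does not contradict (1), whose constant may depend on $k$. It shows that this dependence can change the exponential rate.

## 5 Consequences for Temporal Abstraction

### 5.1 Embedding Dimension of FB

**Theorem 5.1 (Dimension Threshold).** The following hold for large $A$ and every $\gamma\in(0,1)$.

1. If $k\le(1-\varepsilon)k^\star$, then on the MDPs of Theorem 4.1, every FB representation of dimension at most $|\mathcal S|/(2\tau)-1$ has $\operatorname{Err}\ge\frac14-\frac{A^{-c}}{1-\gamma}$.
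2. If $k\ge(1+\varepsilon)k^\star$, then every $\lambda$-expanding MDP has a one-dimensional FB representation with $\operatorname{Err}\le1-\gamma+A^{-c}$.

For example, take $\gamma=0.95$ and target error $0.1$. The worst-case dimension then drops at $k^\star$ from linear in $|\mathcal S|$ to one. The proof also shows the cost: above the threshold, all policies in a $\lambda$-expanding MDP have nearly the same value from most states.

### 5.2 Action Repetition vs. Action Chunking

Under chunking, the policy chooses a word $(a_1,\dots,a_k)$ and the state moves by $P_{a_1}\cdots P_{a_k}$.

**Proposition 5.2 (Chunking).**

1. In every $\lambda$-expanding MDP, the closed-loop matrix satisfies $|\lambda_2|\le(A\lambda^2)^{k/2}$ under chunking and $|\lambda_2|\le\sqrt A\lambda^k$ under repetition.
2. Suppose $(A-1)\lambda^2\ge1$. For all $L,n\ge2$, there is a $\lambda$-expanding MDP with $A(A-1)^{L-1}n$ states in which, for every $k\le L$, some chunking policy has eigenvalue $1$ with multiplicity at least $n$.

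Long chunks are thus guaranteed to contract if $\lambda^2<1/A$, and no length guarantees contraction if $\lambda^2\ge1/(A-1)$. Long repetitions contract for every $\lambda<1$.

## 6 Conclusion

For actions reversible with respect to a common distribution, the worst-case filtering power of action repetition is $\Gamma$, up to factors polynomial in $k$. For many actions, filtering begins at $k^\star$, whatever the number of states or slow modes. Below this value, feedback can create arbitrarily many slow modes from actions that individually have no nontrivial ones.

## 7 Limitations and Future Work

First, the upper bound requires a common reversing distribution, and the threshold is asymptotic in $A$ at fixed $\lambda$. Second, we have not optimized the powers of $k$, and the smallest valid index in Theorem 4.2 remains open. Third, that theorem controls eigenvalues rather than singular values, and we derive an FB upper bound only for expanding MDPs and state-averaged error. Finally, Theorem 5.1 concerns what FB can represent in the repeat MDP. It does not address training, or the value lost relative to the original MDP.

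## References

- Azad, Hoffmann, Nematollahi, Zhu, Valada and Bödecker (2026). Spectral alignment in forward–backward representations via temporal abstraction. arXiv:2603.20103.
- Azar, Broder, Karlin, Linial and Phillips (1996). Biased random walks. *Combinatorica*.
- Conde-Alonso, Parcet and Ricard (2017). On spectral gaps of Markov maps. arXiv:1702.00043.
- Dayan (1993). Improving generalization for temporal difference learning: the successor representation. *Neural Computation*.
- Dubail, Stojanovic and Proutiere (2025). Shift before you learn: enabling low-rank representations in reinforcement learning. arXiv:2509.05193.
- Duffin and Schaeffer (1938). On some inequalities of S. Bernstein and W. Markoff for derivatives of polynomials. *Bull. Amer. Math. Soc.*
- Figà-Talamanca and Picardello (1983). *Harmonic Analysis on Free Groups*.
- Georgakopoulos, Haslegrave, Sauerwald and Sylvester (2022). The power of two choices for random walks. arXiv:1911.05170.
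- Gouëzel, Mathéus and Maucourant (2015). Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.
- König (1986). *Eigenvalue Distribution of Compact Operators*.
- Korniak, Dybek, Eysenbach, Bagatella and Bortkiewicz (2026). Three steps at a time: learning representations from action sequences in contrastive RL. arXiv:2608.30640.
- Li, Zhou and Levine (2025). Reinforcement learning with action chunking. *NeurIPS*.
- Lubetzky and Peres (2016). Cutoff on all Ramanujan graphs. arXiv:1507.04725.
- Pinkus (1985). *n-Widths in Approximation Theory*.
- Touati and Ollivier (2021). Learning one representation to optimize all rewards. *NeurIPS*.
- Zheng, Jayanth and Eysenbach (2026). Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

## Appendix A: Proofs

### A.1 Lower Bound

**Lemma A.1 (Completion).** Let $W_1,\dots,W_A$ be symmetric nonnegative matrices on a finite set $T$, with row sums at most one and $\|W_a\|_2\le\lambda$. For every $n$, there is a $\lambda$-expanding MDP on $T\times[n]$ such that

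$$P_a(f\otimes\xi)=(W_af)\otimes\xi\qquad\text{whenever }\textstyle\sum_i\xi_i=0.$$

*Proof.* The vector $\delta_a=\mathbf 1-W_a\mathbf 1$ is nonnegative, and it is nonzero because $\lambda<1$. Set

$$P_a((x,i),(y,j))=W_a(x,y)\,\mathbf 1_{i=j}+\frac{\delta_a(x)\delta_a(y)}{n\sum_{x'}\delta_a(x')}.$$

This matrix is symmetric and stochastic. It is a positive semidefinite rank-one perturbation of $W_a\otimes I$, so by interlacing all its eigenvalues except the largest lie in $[-\lambda,\lambda]$. The rank-one term annihilates $f\otimes\xi$. ∎

*Proof of Theorem 4.1.* Taking $T$ to be one point and $W_a=(\lambda)$ gives the eigenvalue $\lambda^k$ with multiplicity $n-1$. We now give a second construction, and use whichever has the larger eigenvalue.

**Step 1: Build the trap.** Let $b=e^{2u}$, $\ell^\star=\log_bA$ and $\ell=\lfloor\log_b(A(b-1)/b)\rfloor$. Then $\ell\ge\ell^\star-C_\lambda$. Suppose $\ell\ge0$, and note that $\sum_{j=-k}^\ell b^j<A$.

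First let $b$ be rational. Choose an integer $M$ such that $Mb^j$ is an integer for $-k\le j\le\ell$. Let $T$ have $AM$ points and contain disjoint levels $L_{-k},\dots,L_\ell$ with $|L_j|=Mb^j$. For $x\in L_j$ and $y\in L_{j+1}$, set

$$W(x,y)=W(y,x)=\frac{b}{(1+b)|L_{j+1}|},$$

and set all other entries to zero. A point sends mass $b/(1+b)$ to the level above and $1/(1+b)$ to the level below, when these levels exist. On the normalized level indicators, $W$ is tridiagonal with zero diagonal and off-diagonal entries $\sqrt b/(1+b)=\lambda/2$. It vanishes on their orthogonal complement. Hence $\|W\|_2\le\lambda$.

Let $Z_t$ be the $\pm1$ walk from $0$ with up-probability $b/(1+b)$, whose drift is $\tanh u$. On $L_0$, the function $W^k\mathbf 1$ equals

$$q_0=\Pr\big[\max_{t\le k}Z_t\le\ell\big].$$

Partition $T$ into sets $T_1,\dots,T_A$ of size $M$. Obtain $W_a$ from $W$ by a permutation of $T$ that takes $L_0$ to $T_a$. Apply Lemma A.1, and let $\pi$ choose action $a$ on $T_a\times[n]$. With $q=q_0$ we obtain

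$$K(\mathbf 1\otimes\xi)=q\,\mathbf 1\otimes\xi\qquad\text{whenever }\textstyle\sum_i\xi_i=0. \tag{3}$$

If $b$ is irrational, keep $\ell$ and use a slightly larger rational number in its place. The levels still fit in $T$, and the norm bound still holds. By continuity, we get (3) with $q\ge(1-1/A)q_0$. It therefore suffices to bound $q_0$. Note that the one-point construction also satisfies (3), with $q=\lambda^k$.

**Step 2: Prove the general bound.** Put $j^\star=\min(\ell^\star,k\tanh u)$. By (2) and the identity $\mathcal I(\tanh u)=u\tanh u+\log\lambda$,

$$\Gamma=\lambda^k\exp\big(uj^\star-k\,\mathcal I(j^\star/k)\big).$$

Let $j$ be the largest integer with $j\le\min(\ell,j^\star)$ and $j\equiv k\pmod 2$. Then $j\ge j^\star-C_\lambda$. If $j<0$, which includes the case $\ell<0$, then $\Gamma\le C_\lambda\lambda^k$ and the one-point construction suffices.

Let $j\ge0$. Given a path with $Z_k=j$, shift its increments cyclically so that they start just after a maximum of the path. The shifted path never exceeds $j$. All paths ending at $j$ are equally likely, so

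$$q_0\ge\frac{\Pr[Z_k=j]}k=\frac1k\binom{k}{(k+j)/2}\Big(\frac\lambda2\Big)^ke^{uj}\ge\frac{\lambda^ke^{uj-k\mathcal I(j/k)}}{k(k+1)}.$$

The last step is the standard entropy bound for binomial coefficients. Since $\mathcal I$ increases on $[0,1]$, this is at least $c_\lambda k^{-2}\Gamma$.

**Step 3: Prove the bound below the threshold.** If $k\le(1-\varepsilon)k^\star$, then $k\tanh u\le(1-\varepsilon)\ell^\star$. For large $A$, exceeding $\ell$ therefore requires $Z_t-t\tanh u\ge\varepsilon\ell^\star/2$ for some $t\le k$. Hoeffding's maximal inequality gives

$$1-q_0\le\exp\Big(-\frac{(\varepsilon\ell^\star)^2}{8k}\Big)\le\exp\Big(-\frac{\varepsilon^2\ell^\star\tanh u}{8}\Big),$$

which is a fixed negative power of $A$. ∎

### A.2 An Interpolation Inequality

The upper bound needs an $L^p$ estimate that applies to complex functions and follows from finitely many $L^2$ constraints. The next lemma provides it.

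**Lemma A.2.** Let $\theta\in(0,1)$, $|\omega|=1$ and $\delta\in(0,1]$. There is a set $\Theta\subset\mathbb R$ of size at most $C_\lambda/\delta$, depending only on $\lambda,\theta,\omega,\delta$, with the following property. Let $\nu$ be a finitely supported complex measure on $\mathbb R$ with

$$\nu(\{-v\})=\overline{\nu(\{v\})},\qquad\int\cosh v\,d|\nu|\le1,$$

and let $\Psi(\zeta)=\int e^{\zeta v}d\nu$. If $|\Psi(it)|\le\lambda$ for all $t\in\Theta$, then $\operatorname{Re}(\omega\Psi(\theta))\le\rho_\theta+\delta$.

*Proof.* We split the relevant integrand into a trigonometric series and a remainder bounded by a multiple of $\cosh$.

**Step 1: Normalize.** Write $\omega=e^{i\chi}$ and $\cosh(\theta u+i\chi)=Re^{i\psi}$, where $0<R\le1/\lambda$. For $\eta\in\{\theta,1\}$, define

$$\phi_\eta(v)=\cos\psi\,\frac{\cosh\eta v}{\cosh\eta u}+i\sin\psi\,\frac{\sinh\eta v}{\sinh\eta u},$$

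$$\kappa_\eta=\eta\,(\cos^2\!\psi\,\tanh\eta u+\sin^2\!\psi\,\coth\eta u),\qquad S_\eta=\sqrt{\cos^2\!\psi+\sin^2\!\psi\,\coth^2\eta u}.$$

Since $R\cos\psi=\cos\chi\cosh\theta u$ and $R\sin\psi=\sin\chi\sinh\theta u$, we have $R\phi_\theta(v)=\cosh(\theta v+i\chi)$. We also have

$$RS_\theta=\cosh\theta u,\qquad1\le S_1\le S_\theta,\qquad|\phi_1(v)|\le\lambda S_1\cosh v. \tag{4}$$

The symmetry of $\nu$ gives $\overline{\Psi(\theta)}=\Psi(-\theta)$, so

$$\operatorname{Re}(\omega\Psi(\theta))=R\int\phi_\theta\,d\nu. \tag{5}$$

Direct calculation shows that

$$\phi_\eta''=\eta^2\phi_\eta,\qquad\phi_\eta(\pm u)=e^{\pm i\psi},\qquad e^{-i\psi}\phi_\eta'(u)-e^{i\psi}\phi_\eta'(-u)=2\kappa_\eta. \tag{6}$$

**Step 2: Construct the series.** Let $z=e^{2i\psi}$. Let $\phi_\eta^\circ$ be the continuous function that agrees with $\phi_\eta$ on $[-u,u]$ and satisfies $\phi_\eta^\circ(v+2u)=z\phi_\eta^\circ(v)$. The functions $e^{it_jv}$, where $t_j=(\psi+j\pi)/u$ and $j\in\mathbb Z$, obey the same rule and form an orthogonal basis of $L^2[-u,u]$. Integrating by parts twice and using (6) gives the absolutely convergent expansion

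$$\phi_\eta^\circ(v)=e^{i\psi}\sum_j\frac{\kappa_\eta}{u(\eta^2+t_j^2)}\,e^{it_j(v-u)}.$$

Put $\alpha=\kappa_\theta/\kappa_1>0$ and $G=\phi_\theta^\circ-\alpha\phi_1^\circ$. The coefficients of $G$ in this expansion are

$$m_j=\frac{\kappa_\theta}u\Big(\frac1{\theta^2+t_j^2}-\frac1{1+t_j^2}\Big)\ge0.$$

Evaluating at $v=u$ shows that $\sum_jm_j=1-\alpha$. In particular, $\alpha\le1$.

We have $\kappa_\theta\le\theta\coth\theta u\le\coth u$, so $m_j\le C_\lambda/t_j^2$ when $t_j\ne0$. The frequencies have spacing $\pi/u$. Hence there is a set $\Theta$ of at most $C_\lambda/\delta$ frequencies outside which the coefficients sum to at most $\lambda\delta$. Since $|\Psi(it)|\le1$ for every real $t$,

$$\Big|\int G\,d\nu\Big|\le(1-\alpha)\lambda+\lambda\delta. \tag{7}$$

**Step 3: Bound the remainder.** We claim that

$$|\phi_\theta(v)-G(v)|\le\alpha\lambda S_1\cosh v\qquad(v\in\mathbb R). \tag{8}$$

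On $[-u,u]$ the difference is $\alpha\phi_1$, so (4) applies. Replacing $v$ by $-v$ conjugates the difference, so it remains to treat $v>u$.

For every real $w$,

$$\phi_\eta(u+w)-z\phi_\eta(-u+w)=2\kappa_\eta e^{i\psi}\,\frac{\sinh\eta w}\eta. \tag{9}$$

Indeed, by (6), both sides solve $y''=\eta^2y$ with the same initial data.

Choose $n\ge1$ with $v-2nu\in(-u,u]$, and put $y_l^\eta=z^l\phi_\eta(v-2lu)$ for $0\le l\le n$. Thus $y_0^\eta=\phi_\eta(v)$ and $y_n^\eta=\phi_\eta^\circ(v)$. For $l<n$, apply (9) at $w_l=v-(2l+1)u>0$ to get

$$y_l^\theta-y_{l+1}^\theta=\alpha r_l\,(y_l^1-y_{l+1}^1),\qquad r_l=\frac{\sinh\theta w_l}{\theta\sinh w_l}.$$

The function $\sinh(\theta w)/(\theta\sinh w)$ decreases from $1$ on $(0,\infty)$, because $x\coth x$ increases. Hence $0<r_0\le\dots\le r_{n-1}\le1$. Summing over $l$ gives

$$\frac{\phi_\theta(v)-G(v)}\alpha=r_0y_0^1+\sum_{l=1}^{n-1}(r_l-r_{l-1})y_l^1+(1-r_{n-1})y_n^1.$$

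This is a convex combination of the $y_l^1$. Each has modulus at most $\lambda S_1\cosh v$ by (4), since $|v-2lu|\le v$. This proves (8).

**Step 4: Combine the bounds.** By (4), (5), (7) and (8),

$$\operatorname{Re}(\omega\Psi(\theta))\le R\lambda(1-\alpha+\alpha S_1)+R\lambda\delta\le R\lambda S_\theta+\delta=\rho_\theta+\delta.\qquad∎$$

### A.3 Matching Upper Bound

*Proof of Theorem 4.2.* Fix $\theta\in(0,1)$ and put $p=2/(1-\theta)$. Norms and inner products on $\mathbb C^{\mathcal S}$ are taken with respect to $\mu$, with conjugation in the first argument. Since $|Kf|\le\max_a|P_a^kf|$ pointwise,

$$\|Kf\|_p\le A^{1/p}\max_a\|P_a^kf\|_p\le A^{1/p}\|f\|_p. \tag{10}$$

We show that each $P_a^k$ contracts all functions satisfying a small number of odd equations (Steps 1–3). We then convert this into an eigenvalue bound (Step 4).

**Step 1: Apply the interpolation inequality.** Fix $P=P_a$. Let $\Pi$ be the orthogonal projection onto its eigenvectors with eigenvalues outside $[-\lambda,\lambda]$, and let $d_a$ be the rank of $\Pi$. Then $\sum_ad_a\le d$.

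For $g\in\mathbb C^{\mathcal S}$ and $t\in\mathbb R$, put

$$g^{[t]}=\operatorname{sgn}(g)\,|g|^{p(1-it)/2},\qquad g^*=\operatorname{sgn}(g)\,|g|^{p-1}.$$

Here $\operatorname{sgn}g=g/|g|$, and both functions are zero where $g=0$. The map $g\mapsto g^{[t]}$ is odd and continuous.

Suppose $\|g\|_p=1$. For each pair $s,s'$ with $g(s)g(s')\ne0$, place the mass

$$\mu(s)P(s,s')\,\overline{\operatorname{sgn}g(s)}\,\operatorname{sgn}g(s')\,|g(s)g(s')|^{p/2}$$

at the point $\frac p2\log|g(s)/g(s')|$. By reversibility, the resulting measure $\nu$ has the symmetry required in Lemma A.2. Moreover,

$$\int\cosh v\,d|\nu|\le\sum_{s,s'}\mu(s)P(s,s')\frac{|g(s)|^p+|g(s')|^p}2=1,$$

and

$$\Psi(it)=\langle g^{[t]},Pg^{[t]}\rangle,\qquad\Psi(\theta)=\langle g^*,Pg\rangle. \tag{11}$$

Let $\Theta_\omega$ be the set in Lemma A.2 for $\delta=\lambda/k$, and put $\rho=\min(1,\rho_\theta+\delta)$. Since $\rho_\theta\ge\lambda$, we have $\rho^k\le e\rho_\theta^k$.

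If $\Pi g^{[t]}=0$ for all $t\in\Theta_\omega$, then $|\Psi(it)|\le\lambda$ on $\Theta_\omega$. Lemma A.2 and the trivial bound $|\Psi(\theta)|\le1$ give $\operatorname{Re}(\omega\Psi(\theta))\le\rho$. Pairing with $g^*$, which has dual norm one, yields

$$\|(I-\omega P/2)g\|_p\ge(1-\rho/2)\|g\|_p. \tag{12}$$

By homogeneity, this implication holds without the normalization $\|g\|_p=1$.

**Step 2: Impose the equations.** Let $x=\rho/2\in[\lambda/2,1/2]$ and $L=1+\lceil k(1-x)/x\rceil$, so that $k<L\le3k/\lambda$. Impose on $f$ the equations

$$\Pi\big((I-\omega P/2)^{-l}f\big)^{[t]}=0\qquad(\omega^{4L}=1,\ \ 1\le l\le L,\ \ t\in\Theta_\omega). \tag{13}$$

These are at most $C_\lambda k^3d_a$ complex equations, and their left sides are odd and continuous in $f$. If they hold, applying (12) $L$ times gives

$$\|(I-\omega P/2)^{-L}f\|_p\le(1-x)^{-L}\|f\|_p\qquad(\omega^{4L}=1).$$

**Step 3: Extract the $k$-th power.** Put $b_j=\binom{L+j-1}j2^{-j}$. The binomial series gives

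$$\frac1{4L}\sum_{\omega^{4L}=1}\omega^{-k}(I-\omega P/2)^{-L}f=b_kP^kf+\sum_{\substack{j\ge4L\\ j\equiv k\ (\mathrm{mod}\ 4L)}}b_jP^jf.$$

The last sum has norm at most $\|f\|_p$, because

$$\sum_{j\ge4L}b_j\le(2/3)^{4L}\sum_jb_j(3/2)^j=(2/3)^{4L}4^L\le1.$$

Thus $b_k\|P^kf\|_p\le2(1-x)^{-L}\|f\|_p$.

Let $X$ be negative binomial, with $\Pr[X=j]=b_j\rho^j(1-x)^L$. It has a mode at $\lfloor(L-1)x/(1-x)\rfloor=k$, and its variance is $Lx/(1-x)^2\le2(k+2)\le6k$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $4\sqrt{6k}+1$ integers. Hence $\Pr[X=k]\ge1/(15\sqrt k)$, and (13) implies

$$\|P^kf\|_p\le\frac{2\rho^k}{\Pr[X=k]}\|f\|_p\le82\sqrt k\,\rho_\theta^k\|f\|_p.$$

Collect (13) over all actions and use (10). We obtain an odd continuous map $\Phi:\mathbb C^{\mathcal S}\to\mathbb C^N$, with $N\le C_\lambda dk^3$, such that

$$\Phi(f)=0\ \Longrightarrow\ \|Kf\|_p\le\beta\|f\|_p,\qquad\beta=82\sqrt k\,A^{1/p}\rho_\theta^k. \tag{14}$$

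**Step 4: Bound the eigenvalues.** We may assume $m\le|\mathcal S|$, since later eigenvalues of $\widetilde P^\pi$ vanish. Let $J=\lceil\log m\rceil$. With a sufficiently large constant in the statement of the theorem,

$$m>JNk\max(1,\log(1/\lambda)). \tag{15}$$

By Schur's theorem, $K$ has an invariant subspace $V$ of dimension $m$ on which its eigenvalues are $\lambda_1(K),\dots,\lambda_m(K)$. By John's theorem, $V$ has a Hilbert norm $|\cdot|$ with $|f|\le\|f\|_p\le\sqrt m\,|f|$.

The Borsuk–Ulam theorem says that an odd continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero. Hence every subspace of $V$ of complex dimension $JN+1$ contains some $f\ne0$ with $\Phi(K^jf)=0$ for all $0\le j<J$. By (14), this $f$ satisfies $|K^Jf|\le\sqrt m\,\beta^J|f|$.

By the Courant–Fischer theorem, all but $JN$ singular values of $K^J|_V$ are therefore at most $\sqrt m\,\beta^J$. By (10), the others are at most $\sqrt m\,A^{J/p}$. The product of all the singular values is $|\det K|_V|^J\ge|\lambda_m(K)|^{mJ}$. Using $A^{1/p}/\beta\le\lambda^{-k}$ and (15), we conclude that

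$$|\lambda_m(K)|\le m^{1/(2J)}\,\beta\,\big(A^{1/p}/\beta\big)^{JN/m}\le e^{3/2}\beta\le400\sqrt k\,A^{(1-\theta)/2}\rho_\theta^k.$$

No constant depends on $\theta$. Taking the infimum over $\theta\in(0,1)$ completes the proof. ∎

### A.4 The Threshold and the FB Dimension

*Proof of Corollary 4.3.* Part 1 follows from Theorem 4.1. For part 2, consider the function

$$\theta\mapsto\frac{(1-\theta)u\tanh u}{1+\varepsilon}+\log\rho_\theta.$$

It vanishes at $\theta=1$ and has positive derivative there. Hence there are $\theta\in(0,1)$ and $c'>0$, depending only on $\lambda,\varepsilon$, such that

$$A^{(1-\theta)/2}\rho_\theta^k\le e^{-c'k}\qquad\text{whenever }k\ge(1+\varepsilon)k^\star. \tag{16}$$

Since $k\ge c_\lambda\log A$, the bound in Theorem 4.2 is at most $A^{-c}$ for large $A$. ∎

*Proof of Theorem 5.1.*

**Step 1: Prove the lower bound.** Let the dimension be at most $n/2-1$. Consider the rewards $r=\mathbf 1\otimes\xi$ with $\xi\in[-1,1]^n$, $\sum_i\xi_i=0$ and $z_r=0$. The admissible vectors $\xi$ form a section of the cube by at most $n/2$ homogeneous linear equations. A vertex of this section has at least $n/2$ coordinates equal to $\pm1$. After a change of sign, at least $n/4$ coordinates equal $1$.

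For this reward the FB prediction is zero. By (3), the trapping policy has value $\xi_i/(1-\gamma q)$ on $T\times\{i\}$, and $V_r^\star$ is at least this large. Therefore

$$\operatorname{Err}\ge\frac{1-\gamma}{4(1-\gamma q)}\ge\frac14-\frac{1-q}{1-\gamma},$$

and Theorem 4.1 gives part 1.

**Step 2: Contract mean-zero functions.** For part 2, take $\theta$ from (16) and $p=2/(1-\theta)$. Let $\mathbb E$ denote the uniform average over states. Choose $\eta\in(0,1-\lambda)$, and let $\rho'$ be the value of $\rho_\theta$ with $\lambda+\eta$ in place of $\lambda$. Then $\rho'>\lambda$, and for small $\eta$ we have $\rho'\le e^{c'/2}\rho_\theta$.

Let $P=P_a$, and suppose $\|g\|_p=1$ and $\|g\|_2\le\eta$. By Cauchy–Schwarz,

$$|\mathbb Eg^{[t]}|^2\le\mathbb E|g|\cdot\mathbb E|g|^{p-1}\le\eta.$$

Thus the function in (11) satisfies $|\Psi(it)|\le\lambda+\eta$ for all real $t$. Lemma A.2, applied with $\lambda+\eta$, every $\omega$, and $\delta\to0$, gives $|\langle g^*,Pg\rangle|\le\rho'$.

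Now let $\mathbb Ef=0$, $|z|<1/\rho'$ and $g=\sum_{j\ge0}z^jP^jf$, so that $(I-zP)g=f$. If $\|g\|_2\le\eta\|g\|_p$, pairing with $g^*$ gives $\|f\|_p\ge(1-|z|\rho')\|g\|_p$. Otherwise, $\eta\|g\|_p<\|g\|_2\le\|f\|_p/(1-|z|\lambda)$. In both cases,

$$\|g\|_p\le\frac{\|f\|_p}{\eta(1-|z|\rho')}.$$

Cauchy's estimate on the circle $|z|=k/((k+1)\rho')$ gives $\|P^kf\|_p\le e(k+1)\eta^{-1}\rho'^{\,k}\|f\|_p$. By (10) and (16), every function $f$ then satisfies

$$\|Kf-\mathbb Ef\|_p\le\beta\|f-\mathbb Ef\|_p,\qquad\beta=e(k+1)\eta^{-1}e^{-c'k/2}.$$

For large $A$, we have $4\beta\le A^{-c}$.

**Step 3: Bound the value.** Let $\|r\|_\infty\le1$, $f_t=K^tr$ and $s_t=\|f_t-\mathbb Ef_t\|_p$. Then $s_0\le2$, and Step 2 gives $|\mathbb Ef_{t+1}-\mathbb Ef_t|\le\beta s_t$ and $s_{t+1}\le2\beta s_t$. For $t\ge1$, it follows that

$$\|f_t-\mathbb Er\|_p\le\beta\sum_{j<t}s_j\le4\beta.$$

Also $\mathbb E|r-\mathbb Er|\le\|r\|_2\le1$. Hence the value $V=\sum_t\gamma^tf_t$ of any stationary policy, including an optimal one, satisfies

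$$\mathbb E\,|(1-\gamma)V-\mathbb Er|\le1-\gamma+4\beta.$$

The representation $B\equiv1/(A|\mathcal S|)$, $F\equiv1/(1-\gamma)$ predicts $\mathbb Er/(1-\gamma)$, which proves part 2. ∎

### A.5 No Constant at Index $d+1$

*Proof of Proposition 4.4.* Take the unit vectors $v_1=(1,1,1)/\sqrt3$, $v_2=(0,1,-1)/\sqrt2$ and $v_3=(2,0,1)/\sqrt5$. Put $E=I-v_1v_1^\top$ and

$$H_1=\tfrac16v_1v_1^\top+\tfrac1{24}v_2v_2^\top,\qquad H_2=\tfrac16v_3v_3^\top,\qquad P_a=\tfrac19\mathbf 1\mathbf 1^\top+H_a\otimes E.$$

The entries of $H_a\otimes E$ have modulus at most $\frac16\cdot\frac23=\frac19$, and its rows sum to zero. So each $P_a$ is symmetric and stochastic on $[3]\times[3]$. The nonzero eigenvalues of $\mathbf P_{\mathcal A}$ are $1$ twice, $1/6$ four times and $1/24$ twice. Thus $|\lambda_7(\mathbf P_{\mathcal A})|=1/24$.

At state $(i,j)$, choose action 1 if $i\le2$ and action 2 if $i=3$. With $x=6^{-k}$ and $y=24^{-k}$,

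$$K=\tfrac19\mathbf 1\mathbf 1^\top+G\otimes E,\qquad G=\begin{pmatrix}x/3&x/3&x/3\\x/3&x/3+y/2&x/3-y/2\\2x/5&0&x/5\end{pmatrix}.$$

The spectrum of $K$ consists of $1,0,0$ and two copies of the spectrum of $G$. The characteristic polynomial of $G$ is

$$t^3-\Big(\frac{13x}{15}+\frac y2\Big)t^2+\frac{4xy}{15}\,t+\frac{x^2y}{10}.$$

Substituting $t=\sqrt{xy}\,w$ and dividing by $x^2y$ gives

$$2^{-k}w^3-\Big(\frac{13}{15}+\frac{4^{-k}}2\Big)w^2+\frac4{15}2^{-k}w+\frac1{10}.$$

As $k\to\infty$, two roots tend to $\pm\sqrt{3/26}$ and the third tends to infinity. Hence $|\lambda_7(K)|=(\sqrt{3/26}+o(1))\,12^{-k}$, and dividing by $24^{-k}$ gives the claim. ∎

### A.6 Action Chunking

*Proof of Proposition 5.2.* Suppose the policy chooses among a set $\mathcal W$ of words of length $k$, and let $K$ be its state chain. For mean-zero $f$,

$$\|Kf\|_2^2\le\sum_{w\in\mathcal W}\|P_{w_1}\cdots P_{w_k}f\|_2^2\le|\mathcal W|\,\lambda^{2k}\|f\|_2^2.$$

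Since $K$ fixes the constants, its remaining eigenvalues are those of its compression to the mean-zero functions. Taking $|\mathcal W|=A^k$ and $|\mathcal W|=A$ proves part 1.

For part 2 we use the Kautz digraph. Its vertex set $T$ consists of the words $x_1\cdots x_L$ over $[A]$ with no two consecutive letters equal. The successors of $x$ are the $A-1$ words $x_2\cdots x_Lb$ with $b\ne x_L$. Define

$$W_a(x,y)=W_a(y,x)=\frac1{A-1}\qquad\text{if }x_1=a\text{ and }y\text{ is a successor of }x,$$

and set all other entries to zero.

A successor of a word starting with $a$ does not start with $a$. Conversely, each word not starting with $a$ has exactly one predecessor that does. Hence $W_a$ is a disjoint union of stars with $A-1$ leaves. Its row sums are at most one, and its norm is $(A-1)^{-1/2}\le\lambda$. Apply Lemma A.1.

For $k\le L$, let the policy play the chunk $(x_1,\dots,x_k)$ at state $(x,i)$. By induction, after $j<k$ steps the current word starts with $x_{j+1}\cdots x_L$. The next action $x_{j+1}$ therefore moves it, with probability one, to a successor in the same copy of $T$. Each of the $n$ sets $T\times\{i\}$ is closed under this policy, so the eigenvalue $1$ has multiplicity at least $n$. ∎
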